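# NEARLY TIGHT COMMUNICATION LOWER BOUNDS FOR APPROXIMATE *b*-MATCHING IN SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the communication needed to approximate a maximum $b$-MATCHING when every vertex is a processor that knows the identifiers of its neighbors. Proposal algorithms such as $b$-SUITOR send $O(n\Delta)$ messages in a graph with $n$ vertices and maximum degree $\Delta$. We show that this is optimal up to a polylogarithmic factor when $b\,\mathrm{polylog}\,n\le\Delta\le 2^{\sqrt{\log_2 n}}$, for every constant approximation ratio. For $b=1$ and $\Delta=n^a$, with $0<a\le 1/2$ fixed, we show that $n^{1+a-a^2}/\mathrm{polylog}\,n$ messages are needed. Hence no algorithm achieves $n^{1+o(1)}\Delta^{1-\epsilon}$ messages on all graphs, for any fixed $\epsilon>0$. The bounds hold for randomized algorithms with messages of $O(\log n)$ bits and polynomially many rounds. The algorithms may compute arbitrarily with identifiers and may communicate between nonadjacent vertices. The same bounds hold for maximal matching, maximal independent set, and constant-factor vertex cover.

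**Key words.** $b$-matching, approximation algorithms, distributed algorithms, communication lower bounds

**AMS subject classifications.** 68W15, 68Q11, 68R10, 05C85

## 1. Introduction.

We show that, in a range of sparse graphs, every distributed constant-factor approximation algorithm for $b$-MATCHING must communicate almost as much as the simplest proposal algorithm. In this problem we seek a heaviest set of edges with at most $b(v)$ of them at each vertex $v$.

The $b$-SUITOR algorithm of Khan et al. [10] computes a half-approximation by letting vertices propose to their neighbors. Its output is independent of the order of the proposals, but their number is not. An edge carries at most two proposals. If the proposals follow the order in which the GREEDY algorithm matches edges, then none is annulled, and there are at most $\sum_v b(v)$ in all. Khan et al. conjectured that reordering would matter more with distributed memory, where proposals cross a network. This raises the question of whether some algorithm can bring the communication close to the size of the output.

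There are reasons to hope so. Both endpoints know each edge, so the contributions of an edge to two hash values can be made to cancel [1]. King, Kutten, and Thorup [11] used such cancellations to construct minimum spanning trees with $n\,\mathrm{polylog}\,n$ messages. Pai et al. [13] obtained savings for coloring and asked whether symmetry breaking in general is possible with much less than one message per edge. Their superlinear lower bounds apply to algorithms that only compare identifiers, and so they exclude hashing.

Our contributions are the following. They concern one processor per vertex, messages of $O(\log n)$ bits, polynomially many rounds, and any constant success probability.

1. For $2b\ln^{20}n\le\Delta\le2^{\sqrt{\log_2n}}$, every constant-factor approximation of a maximum $b$-MATCHING needs $n\Delta/\mathrm{polylog}\,n$ messages in the worst case. This holds in connected bipartite graphs with unit weights. In this range no ordering rule, sketch, or other method improves the worst-case bound of $b$-SUITOR by more than a polylogarithmic factor.
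2. For $b=1$ and $\Delta=n^a$, with $0<a\le1/2$ fixed, the lower bound is $n\Delta^{1-a}/\mathrm{polylog}\,n$. Thus the exponent of $\Delta$ in the bound $O(n\Delta)$ cannot be lowered.
3. We obtain the same bounds for maximal matching, maximal independent set, and constant-factor vertex cover. Up to polylogarithmic factors, this answers the question of [13] negatively for these problems in the degree range of item 1.

For polynomially large degrees our bounds are not tight. We have not optimized the powers of $\ln n$.

Section 2 defines the model and reviews earlier work. Section 3 constructs random graphs in which a small set of edges stays hidden from every cheap protocol. Section 4 derives the lower bounds, and section 5 lists the remaining questions.

## 2. Background.

We consider simple graphs with $n$ vertices, $m$ edges, and maximum degree at most $\Delta$. In our lower bounds all weights equal one and all capacities equal an integer $b$. An $\alpha$-approximation is a $b$-MATCHING with at least $\alpha$ times the maximum number of edges. We write $L=\ln n$, $[j]=\{1,\dots,j\}$, and $(z)_+=\max\{z,0\}$.

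### 2.1. Models of communication.

The vertices have distinct identifiers in $[n]$. Each knows its own identifier and those of its neighbors. This is called the $\mathrm{KT}_1$ assumption. Local computation is free, and all parties know the parameters and share random bits.

In the *network model*, vertices exchange messages of $O(\log n)$ bits in $n^{O(1)}$ synchronous rounds, and each outputs its part of the solution. Any two vertices may communicate, so the model includes $\mathrm{KT}_1$ CONGEST and the congested clique. Some limit on the rounds is necessary, since exponentially long silences can encode the input [13].

We work mainly in the *coordinator model*. A coordinator without input repeatedly chooses a vertex, sends it a bit on a private channel, and receives a bit in reply. The reply depends on the input of that vertex, the random bits, and the history of its channel. Finally the coordinator outputs a solution. The *cost* is the number of exchanges.

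### 2.2. Algorithms.

Hoepman [8] computes a half-approximate weighted matching with $O(m)$ messages. The same bound holds for $b$-SUITOR [10] when proposals and rejections are sent as messages, because a vertex never repeats a proposal. Greedy rules also give maximal independent sets and 2-approximate vertex covers with $O(m)$ messages. Less communication suffices in random graphs [7] and, for maximal matching, in nearly regular graphs [18].

### 2.3. Lower bounds.

Awerbuch et al. [4] proved that comparison-based broadcast needs $\Omega(m)$ messages under $\mathrm{KT}_1$. Pai et al. [13] extended this to maximal independent set and coloring. For unrestricted algorithms their bound is $\Omega(n)$. Dufoulon et al. [7] proved $\Omega(n^2)$ for approximate matching when vertices do not know the identifiers of their neighbors. They also gave $\mathrm{KT}_1$ bounds for several NP-hard problems, and Robinson [17] gave bounds for fast spanner construction.

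Huang et al. [9] determined the communication cost of approximate matching when each edge is known to only one site. With edges known at both endpoints, Assadi, Kol, and Oshman [2] proved a one-round lower bound, and Assadi, Kol, and Zhang [3] proved bounds for few rounds of broadcast. Our coordinator bound has no restriction on the rounds.

Several of our ingredients are familiar. Hiding a matching behind a small set of high-degree vertices is a standard construction; compare [2, 15]. Showing that a transcript is also consistent with an extra edge resembles the corruption argument for set disjointness [16]. The ratios that we pass along trees are cavity messages in the sense of [12]. Our simulation of a network by a coordinator follows the idea of [14].

### 2.4. Relative entropy.

We write $D(p\|p')$ for relative entropy and $H$ for entropy, both in nats. We use the chain rule, the log-sum inequality, data processing, and the following standard facts [5, 6].

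* (F1) If $p'$ is a product distribution, then $D(p\|p')$ is at least the sum of the divergences of the marginals on disjoint sets of coordinates.
* (F2) For a fixed distribution $\pi$, we have $\mathbb E\,D(\mathrm{law}(X\mid V,Y)\|\pi)\le\mathbb E\,D(\mathrm{law}(X\mid V)\|\pi)+H(Y)$.
* (F3) We have $D(p\|p')\ge\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$ and $D(p\|p')\ge2\,\mathrm{TV}(p,p')^2$, where TV is total variation distance.
* (F4) In $N$ independent draws from a distribution on three symbols whose expected counts are integers, all counts equal their expectations with probability at least $(N+1)^{-2}$.

## 3. New lower bound construction.

The useful edges in our graphs will be sparse, and they will be mixed with many random edges. Suppose that we insert a useful edge. Each endpoint can keep its messages unchanged by altering some of its random edges. The other ends of those edges must then do the same, and the changes spread along a tree. We stop them at a small set of vertices whose messages we disregard. We will show that disregarding those messages costs little, and that the error grows only additively along the tree.

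### 3.1. The hard graphs.

Fix positive integers $k,r,t,K,g$ and a number $q\in(0,1)$. Put $d=rt$ and $w=gr^kt^{k-1}$. We require

$$2\le k\le2L,\qquad r\ge2,\qquad t\ge L^{12},\qquad 2(K+k)w\le n,\qquad qd\ge tr^{-k}/L. \tag{3.1}$$

A *label* is one of the $w$ triples $(z,a,y)\in[g]\times[r]^k\times[t]^{k-1}$. For $1\le\ell\le k$, two labels are *$\ell$-close* if they agree outside the coordinates $a_\ell$ and $y_\ell$. Here $y_k$ is another name for $y_1$. Each class of $\ell$-close labels has size $d$.

There are a left side and a right side. On each side, every label has $K$ *terminals*, numbered $1,\dots,K$, at level $0$. It also has one *hub* at each level $1,\dots,k$. The following pairs of vertices are *host pairs*.

* Two vertices on the same side, at levels $\ell-1$ and $\ell$, form a host pair if their labels are $\ell$-close.
* A left and a right terminal form a host pair if they have the same number and 1-close labels. These are the *signal pairs*. Their set $F$ has size $Kwd$.

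A vertex $v$ at level $\ell<k$ has $d$ *up pairs*, which lead to level $\ell+1$. Its other host pairs are its *down pairs*. Their number $d_v$ is $d$ or $Kd$. In particular, the down pairs of a terminal are its signal pairs.

Independently, each signal pair is an edge with probability $q$, and each other host pair is an edge with probability $1/2$. Let $x$ be the vector of these bits and $\mu$ its distribution. We write $x_v$ for the bits at $v$, $x^e$ for $x$ with bit $e$ flipped, and $x(P)=\sum_{e\in P}x_e$.

We add vertices without host pairs to bring the total to $n$. We also allow any set of *fixed edges* that are not host pairs and do not depend on $x$. Finally, the identifiers are assigned by an independent, uniformly random bijection $\iota$.

### 3.2. A relaxed distribution.

Put

$$\gamma=L^{-6},\qquad C=\gamma^2tw,\qquad M=twr^{-k},\qquad \lambda=\frac{\gamma M}{q|F|}.$$

By (3.1), we have $\lambda\le\gamma L$ and $M\ge t^2\ge\gamma^{-4}$.

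Consider a deterministic protocol with transcript $\tau$, and a set $P\subseteq F$ determined by $(\iota,\tau)$. Fix $\epsilon\in(0,1)$, and let $\mathcal G$ be the event

$$\text{the cost is at most }C\qquad\text{and}\qquad x(P)\le q|P|-\epsilon q|F|. \tag{3.2}$$

On this event the protocol has located a set with unusually few signal edges. Until Theorem 3.6 we assume that $\Pr[\mathcal G]\ge\epsilon$ and that $n$ is sufficiently large in terms of $\epsilon$.

We may assume that the coordinator stops within $C$ exchanges whatever replies it receives. Given $(\iota,\tau)$, let $c_v$ be the number of exchanges with $v$. Let $A_v$ be the set of vectors $x_v$ for which $v$ gives the replies recorded in $\tau$. For every $\iota$, every $x$, and every vertex set $N$,

$$\sum_\tau\ \prod_{v\in N}2^{-c_v}\prod_{v\notin N}\mathbf 1[x_v\in A_v]=1. \tag{3.3}$$

Indeed, the summand is the probability of $\tau$ when the vertices in $N$ reply with random bits.

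For $J\in[r]^k$, call a vertex at level $\ell$ *active* if its label has $a_i=J_i$ for all $i\le\ell$. All terminals are active. The active vertices at level $k$ are *silenced*, and $S$ denotes their set. Define the positive weights

$$f_v(x_v)=\mathbf 1[x_v\in A_v]+2^{-c_v}/n.$$

The small second term ensures that

$$\ln(\max f_v/\min f_v)\le c_v+L+1. \tag{3.4}$$

We now define a distribution $Q$ on $(\iota,J,\tau,x)$. Draw $(\iota,\tau)$ from an execution conditioned on $\mathcal G$. Draw $J$ uniformly and independently. Then draw a new vector $x$ with probability

$$\nu(x)=\frac1Z\,\mu(x)\,e^{-\lambda x(P)}\prod_{v\notin S}f_v(x_v), \tag{3.5}$$

where $Z=Z(\iota,J,\tau)$ is the normalizing constant. By the *prior* we mean the distribution in which $\iota$ and $J$ are uniform, $x$ has law $\mu$, and the three are independent.

LEMMA 3.1. *Under $Q$,*

(a) $\mathbb E\,x(P)\le q\,\mathbb E|P|-(\epsilon-2\gamma)q|F|$;

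(b) *the divergence of the law of $(\iota,J,x)$ from the prior is at most $3\gamma M$.*

*Proof.* Define the nonnegative measure

$$R(\iota,J,\tau,x)=e^{-1}\,\mathrm{prior}(\iota,J,x)\prod_{v\in S}2^{-c_v}\prod_{v\notin S}f_v(x_v).$$

Expand the last product and apply (3.3) to each term. This gives

$$\sum_\tau R(\iota,J,\tau,x)\le e^{-1}(1+1/n)^n\,\mathrm{prior}(\iota,J,x)\le\mathrm{prior}(\iota,J,x).$$

By the log-sum inequality, the divergence $\Lambda$ in part (b) satisfies $0\le\Lambda\le\mathbb E_Q\ln(Q/R)$.

Let $Z_{\mathcal G}(\iota,\tau)$ be the $\mu$-measure of the inputs that produce $\tau$ and satisfy $\mathcal G$. Put $\theta=q|P|-\epsilon q|F|$. On these inputs every $f_v$ is at least one and $x(P)\le\theta$. Hence $Z\ge Z_{\mathcal G}e^{-\lambda\theta}$, and

$$\frac QR=\frac{e\,Z_{\mathcal G}\,e^{-\lambda x(P)}}{Z\Pr[\mathcal G]}\prod_{v\in S}2^{c_v}\le\frac e\epsilon\,e^{\lambda(\theta-x(P))}\prod_{v\in S}2^{c_v}.$$

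A vertex at level $k$ is silenced with probability $r^{-k}$, independently of $(\iota,\tau)$. Thus $\mathbb E\sum_{v\in S}c_v\le r^{-k}C=\gamma^2M$. Since also $\ln(e/\epsilon)\le\gamma^2M$, we obtain

$$0\le\Lambda\le\lambda\,\mathbb E[\theta-x(P)]+2\gamma^2M.$$

Dividing by $\lambda$ gives (a). The bound $\theta-x(P)\le q|F|$ gives (b). ∎

We will contradict part (a) by showing that the weights $f_v$ hardly resist the insertion of a signal edge.

### 3.3. Trees of active vertices.

An active vertex $v$ at level $\ell<k$ has exactly $t$ up pairs that lead to active vertices. We call these vertices its *children*, and we write $H_v$ for the set of these *child pairs*. Every down pair of an active hub is a child pair of its other endpoint.

The *descendants* of $v$ are $v$ itself, its children, their children, and so on. Let $T(v)$ be the set of all child pairs of the descendants of $v$.

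LEMMA 3.2. *Distinct children of an active vertex have no common descendant that is not silenced.*

*Proof.* Let the children be at level $j$. If $j=k$, they are silenced. Otherwise their labels differ in $y_j$. No step from level $j$ up to level $k-1$ changes this coordinate, and all descendants at level $k$ are silenced. ∎

For an active vertex $v$, define

$$W_v(x)=\sum_{x'}\ \prod_u f_u(x'_u).$$

Here $x'$ ranges over the vectors that agree with $x$ outside $T(v)$, and $u$ ranges over the descendants of $v$ that are not silenced. For a down pair $e$ of $v$, put

$$\rho_{v,e}=\frac{W_v(x^e)}{W_v(x)},\qquad \mathrm{loss}_{v,e}=(1-\rho_{v,e})_+.$$

The loss is the fraction of weight that disappears when $e$ is flipped and the bits in $T(v)$ are free to adjust.

Let $h_\ell$ be the expectation under $Q$ of the average loss over the active vertices at level $\ell$ and their down pairs. A silenced vertex has $W_v=1$, so $h_k=0$.

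### 3.4. The step at one vertex.

Fix $(\iota,J,\tau)$, an active vertex $v$ below level $k$, and the bits outside $T(v)$. For a child pair $e=vu$, Lemma 3.2 shows that $W_u$ depends on the remaining bits only through $x_e$. Normalize its two values to a probability distribution $\omega_e$ on $\{0,1\}$. By (3.5), the conditional law of the bits in $H_v$ is proportional to

$$f_v(x_v)\prod_{e\in H_v}\omega_e(x_e). \tag{3.6}$$

The distributions $\omega_e$ do not depend on the down bits of $v$.

For $I\subseteq H_v$, let

$$Z_I(x)=\sum_{x'_v}f_v(x'_v)\prod_{e\in I}\omega_e(x'_e),$$

where $x'_v$ ranges over the vectors that agree with $x_v$ outside $I$. For a host pair $e\notin I$ at $v$, put

$$\psi_e=\bigl(1-Z_I(x^e)/Z_I(x)\bigr)_+.$$

For $e\in I$, put $\psi_e=0$.

We choose $I$ at random. Order $H_v$ uniformly as $e_1,\dots,e_t$. Choose $i$ uniformly from $\{0,\dots,i_0-1\}$, where $i_0=\lceil\gamma t\rceil$, and set $I=\{e_1,\dots,e_i\}$. Put $\eta=1/(2k)$.

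LEMMA 3.3. *With the conditioning above,*

(a) $\mathrm{loss}_{v,e}\le\mathbb E\,\psi_e$ *for every down pair $e$ of $v$;*

(b) $\displaystyle\frac1t\,\mathbb E\sum_{e\in H_v}\psi_e\le\frac1{(1-\eta)t}\,\mathbb E\sum_{e=vu\in H_v}\mathrm{loss}_{u,e}+3k\sqrt{\frac{c_v+L+1}{i_0}}.$

*Proof.* Given $I$, the law of the bits in $H_v\setminus I$ is proportional to $Z_I(x)\prod_{e'\in H_v\setminus I}\omega_{e'}(x_{e'})$. Hence for a down pair $e$,

$$\mathbb E\,\frac{Z_I(x^e)}{Z_I(x)}=\frac{Z_{H_v}(x^e)}{Z_{H_v}(x)}=\rho_{v,e}.$$

Jensen's inequality gives (a).

For (b), let $e=e_{i+1}$. The left side is at most $\mathbb E\,\psi_e$, since $e$ is uniform in $H_v\setminus I$. Let $p$ be the conditional law of $x_e$ given the bits on $e_{i+2},\dots,e_t$.

By (3.4), the divergence of (3.6) from the product of the distributions $\omega_{e'}$ is at most $c_v+L+1$. Apply the chain rule, revealing the bits in the order $e_t,\dots,e_1$, and keep only the last $i_0$ terms. Together with (F3), this yields

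$$\mathbb E\,\mathrm{TV}(p,\omega_e)\le\sqrt{\frac{c_v+L+1}{2i_0}}. \tag{3.7}$$

Write $p(j)=\omega_e(j)\phi(j)$ for $j\in\{0,1\}$. Then $\phi(j)$ is proportional to the value of $Z_I$ at $x_e=j$. Choose $j$ with $\phi(j)\ge\phi(1-j)$. The quantity $\psi_e$ vanishes unless $x_e=j$. Its conditional mean is

$$\omega_e(j)\bigl(\phi(j)-\phi(1-j)\bigr)=\frac{\mathrm{TV}(p,\omega_e)}{\omega_e(1-j)},$$

where we used $\omega_e(0)\phi(0)+\omega_e(1)\phi(1)=1$. There are two cases.

1. If $\omega_e(1-j)\ge\eta/2$, this mean is at most $4k\,\mathrm{TV}(p,\omega_e)$.
2. Otherwise, write $e=vu$. Whenever $x_e=j$, we have $\rho_{u,e}=\omega_e(1-j)/\omega_e(j)\le\eta$. Then $\psi_e\le1\le\mathrm{loss}_{u,e}/(1-\eta)$.

Add these two bounds and use (3.7). Since $e$ is uniform in $H_v$ and independent of $x$, part (b) follows. ∎

The next lemma connects the two parts of Lemma 3.3. It says that the data defining $\psi_e$ are too few to distinguish down pairs from child pairs. Let

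$$\delta_v=D\bigl(\mathrm{law}_Q(x_v\mid\iota,J)\,\big\|\,\mathrm{law}_\mu(x_v)\bigr).$$

LEMMA 3.4. *Let $v$ be a vertex at level $\ell<k$. Take expectations over $I$ and under $Q$ conditioned on $v$ being active. Put $\kappa_v=\mathbb E[\delta_v+c_v]+\gamma tL$. Then*

$$\frac1{d_v}\,\mathbb E\sum_{e\ \mathrm{down}}\psi_e\le\frac{\chi_\ell}t\,\mathbb E\sum_{e\in H_v}\psi_e+O\bigl(\sqrt{\kappa_v/t}\bigr),$$

*where $\chi_0=2$ and $\chi_\ell=1$ for $\ell\ge1$. The implied constant is absolute.*

*Proof.* Let $N=d_v+d$. Number the host pairs at $v$ from $1$ to $N$ in increasing order of the identifiers of their other endpoints. In this proof, $x_v$, $I$, and $\psi$ are indexed by these positions. Let $\sigma_e\in\{\mathrm{down},\mathrm{child},\mathrm{other}\}$ be the type of position $e$.

Let $V$ consist of the identifier of $v$, the set of identifiers at the other ends of its host pairs, and the corresponding set for its fixed edges. Then $V$ and the transcript $\tau_v$ of the channel of $v$ determine $f_v$ as a function on $\{0,1\}^N$.

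*A short description.* Flipping a child pair $e=vu$ affects only the factor $f_u$ in $W_u$. By (3.4) and $C\le n^2$, we therefore have $|\ln(\omega_e(1)/\omega_e(0))|\le2n^2$. For $e\in I$, round this logarithm to a multiple of $n^{-2}$.

The logarithm of each ratio $Z_I(x^e)/Z_I(x)$ then changes by at most $2/n$. So does each $\psi_e$, because $z\mapsto(1-\exp z)_+$ is 1-Lipschitz. This error is covered by the last term of the lemma, and we use the rounded values from now on.

Let $Y$ consist of $\tau_v$, the set $I$, and the rounded logarithms. All the $\psi_e$ are functions of $(V,Y,x_v)$. The transcript $\tau_v$ has a prefix-free encoding with $3c_v+1$ bits, and each element of $I$ needs $O(L)$ bits. Thus

$$H(Y)=O(\mathbb E\,c_v+\gamma tL).$$

*The types remain nearly random.* Define a distribution $\pi$ on a type and a bit. The types down, child, and other have probabilities $d_v/N$, $t/N$, and $(d-t)/N$. The bit is uniform, except that it equals one with probability $q$ for the down type at a terminal.

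Under the prior, given $V$ and the activity of $v$, the host pairs are assigned to the positions uniformly at random. Hence $(\sigma,x_v)$ has law $\pi^N$ conditioned on the three type counts. By (F4), its density with respect to $\pi^N$ is at most $(N+1)^2$.

Under $Q$, the density of $\iota$ with respect to the uniform law is at most $1/\epsilon$, and $J$ is uniform and independent of $\iota$. Given activity, the divergence of $(\iota,J,x_v)$ from its prior law is therefore at most $\ln(1/\epsilon)+\mathbb E\,\delta_v$. Data processing, the chain rule, and (F2) now give

$$\mathbb E\,D\bigl(\mathrm{law}(\sigma,x_v\mid V,Y)\,\|\,\pi^N\bigr)\le\ln(1/\epsilon)+\mathbb E\,\delta_v+2\ln(N+1)+H(Y)=O(\kappa_v).$$

Let $p_e$ be the law of $\sigma_e$ given $(V,Y,x_v)$, and let $\pi_e$ be the law of the type under $\pi$ given the bit $x_e$. By the chain rule, (F1), and (F3), each type $j$ satisfies

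$$\mathbb E\sum_e\bigl(\sqrt{p_e(j)}-\sqrt{\pi_e(j)}\bigr)^2=O(\kappa_v).$$

*Comparing the two types.* Let $N_j$ be the number of positions of type $j$, so that $\sum_ep_e(j)=N_j$. For the down and child types we also have $\sum_e\pi_e(j)\le2N_j$. For the down type this holds because $N\le2d_v$. For the child type it holds because each bit value has probability at least $1/4$ under $\pi$.

The Cauchy–Schwarz inequality gives $\mathbb E\sum_e|p_e(j)-\pi_e(j)|=O(\sqrt{\kappa_vN_j})$. Since $0\le\psi_e\le1$ and $N_j\ge t$, both types satisfy

$$\left|\frac1{N_j}\,\mathbb E\sum_{e:\,\sigma_e=j}\psi_e-\frac1{N_j}\,\mathbb E\sum_e\pi_e(j)\psi_e\right|=O\bigl(\sqrt{\kappa_v/t}\bigr).$$

Finally, the definition of $\pi$ gives $\pi_e(\mathrm{down})/d_v\le\chi_\ell\,\pi_e(\mathrm{child})/t$ for either bit value. The lemma follows. ∎

### 3.5. The signal edges stay hidden.

LEMMA 3.5. *We have $h_0=O(L^{-1/2})$.*

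*Proof.* Fix $\ell<k$. We average over the vertices at level $\ell$, of which there are at least $2w$, conditioning each on being active. Activity is independent of $(\iota,\tau)$, so the average of $\mathbb E\,c_v$ is at most $C/(2w)\le\gamma^2t$.

Vertices on the same side and level have disjoint sets of host pairs. By (F1) and Lemma 3.1(b), the sum of $\delta_v$ over the level has unconditional mean at most $6\gamma M$. Each vertex is active with probability $r^{-\ell}$. The average of the conditional means of $\delta_v$ is therefore at most $6\gamma Mr^\ell/(2w)\le3\gamma t$.

Since $t\ge\gamma^{-2}$, both $\kappa_v/t$ and $(\mathbb E\,c_v+L+1)/i_0$ have average $O(\gamma L)$. The child pairs of the active vertices at level $\ell$ are exactly the down pairs of the active vertices at level $\ell+1$. Lemmas 3.3 and 3.4 and the concavity of the square root give

$$h_\ell\le\frac{\chi_\ell}{1-\eta}\,h_{\ell+1}+O\bigl(k\sqrt{\gamma L}\bigr).$$

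Now $h_k=0$, the product of all the $\chi_\ell$ is $2$, and $(1-\eta)^{-k}\le2$. Hence $h_0=O(k^2\sqrt{\gamma L})=O(L^{-1/2})$. ∎

We can now rule out the event (3.2).

THEOREM 3.6. *For every $\epsilon\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$, all parameters satisfying* (3.1), *and every set of fixed edges. Consider any randomized coordinator protocol, and any set $P\subseteq F$ determined by $\iota$, the random bits, and the transcript. Then*

$$\Pr\bigl[\text{the cost is at most }tw/L^{12}\ \text{ and }\ x(P)\le q|P|-\epsilon q|F|\bigr]<\epsilon.$$

*Proof.* Suppose not. Fix the random bits so that the probability remains at least $\epsilon$, and construct $Q$ as above.

Fix $(\iota,J,\tau)$ and a signal pair $e=uv\in P$. The descendants of $u$ and those of $v$ lie on different sides. Summing (3.5) over the bits in $T(u)\cup T(v)$ gives

$$\nu(x_e=1)=\xi\,\mathbb E_\nu\bigl[\mathbf 1[x_e=0]\,\rho_{u,e}\,\rho_{v,e}\bigr],\qquad \xi=\frac{q\exp(-\lambda)}{1-q}.$$

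Put $\beta_e=\mathbb E_\nu[\mathrm{loss}_{u,e}+\mathrm{loss}_{v,e}]$. Since $\rho_{u,e}\rho_{v,e}\ge1-\mathrm{loss}_{u,e}-\mathrm{loss}_{v,e}$, we have $\nu(x_e=1)\ge\xi\,(1-\nu(x_e=1)-\beta_e)$. Also $q(1-\lambda)\le\xi/(1+\xi)\le q$. Therefore

$$\nu(x_e=1)\ge q(1-\lambda)-q\beta_e.$$

Sum over $e\in P$ and take expectations. Each signal pair is a down pair of two terminals, so

$$\mathbb E_Q\,x(P)\ge q\,\mathbb E|P|-(\lambda+2h_0)\,q|F|.$$

With Lemma 3.1(a), this gives $\epsilon\le2\gamma+\lambda+2h_0=O(L^{-1/2})$. This is false for large $n$. ∎

## 4. Communication lower bounds.

For integers $1\le b\le\Delta\le n$ and $2\le k\le2L$, define

$$s=\min\bigl\{(b\Delta^k)^{1/(k+1)},\ (bn)^{1/k}\bigr\}. \tag{4.1}$$

### 4.1. Approximate *b*-Matching.

THEOREM 4.1. *Fix $\alpha,p_0\in(0,1]$. Let $n$ be sufficiently large, and suppose that $s\ge bL^{20}$. Suppose that a coordinator protocol finds an $\alpha$-approximate $b$-MATCHING with probability at least $p_0$ in every connected bipartite graph with $n$ vertices and maximum degree at most $\Delta$. Then its expected cost on some such graph exceeds $ns/L^{17}$.*

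*Proof.* Choose

$$K=\lceil96k/\alpha\rceil,\qquad r=\lceil(s/b)^{1/k}\rceil,\qquad t=\lfloor s/L^3\rfloor,\qquad q=\frac b{4d}.$$

Then $K=O(L)$ and $2\le r\le2(s/b)^{1/k}$. From (4.1),

$$d\le2\Delta/L^3,\qquad r^kt^{k-1}\le4n/L^3,\qquad tr^{-k}\le b.$$

Let $g\ge1$ be the largest integer with $2(K+k)w\le n$. Then (3.1) holds, $b/d=o(1)$, and $tw=\Omega(ns/L^4)$.

For the fixed edges, take a path through all the hubs at level $k$ that alternates between the sides. Attach the vertices without host pairs as leaves, at most $K+k$ to each hub on the path. The graph is bipartite and has maximum degree at most $(K+2)d\le\Delta$. It is connected with probability $1-o(1)$, because a vertex below level $k$ has no up edge with probability only $2^{-d}$.

Suppose that the expected cost is at most $ns/L^{17}$ on every graph in the class. By Markov's inequality, the cost on our random graph is at most $tw/L^{12}$ with probability $1-o(1)$.

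Call a signal edge *light* if each endpoint has at most $b$ signal edges. The light edges form a $b$-MATCHING. Given that a signal pair is an edge, each endpoint has $b$ or more other signal edges with probability at most $1/4$. Hence the largest $b$-MATCHING of signal edges has expected size at least $q|F|/2$.

Flipping one bit changes this size by at most one, so its variance is at most $q|F|$ by the Efron–Stein inequality [5]. Since $q|F|=bKw/4\to\infty$, the optimum is at least $q|F|/3$ with probability $1-o(1)$. Likewise $x(F)\le(1+o(1))q|F|$ with probability $1-o(1)$.

Every edge that is not a signal edge meets one of the $2kw$ hubs. A $b$-MATCHING thus contains at most $2kwb\le\alpha q|F|/12$ such edges. A successful output must then contain at least $\alpha q|F|/4$ signal edges. It contains at most $bKw$ of them.

Let $P$ be the set of signal pairs that are not in the output. With probability at least $p_0-o(1)$, the cost is at most $tw/L^{12}$ and

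$$|P|\ge(1-b/d)|F|,\qquad x(P)\le(1-\alpha/4+o(1))\,q|F|.$$

This contradicts Theorem 3.6 with $\epsilon=\min\{\alpha/8,\,p_0/2\}$. ∎

A maximal $b$-MATCHING is a half-approximation. The theorem therefore covers maximal matchings and the output of $b$-SUITOR.

### 4.2. Independent sets and vertex covers.

THEOREM 4.2. *With $b=1$, Theorem* 4.1 *also holds for finding a vertex cover of at most $1/\alpha$ times the minimum size. It holds for finding a maximal independent set if the restriction to bipartite graphs is dropped.*

*Proof.* We keep the parameters above, except for $q$.

For vertex cover, take $q=\alpha/(16d)$. The hubs and one endpoint of each signal edge form a cover. With probability $1-o(1)$ its size is at most $2kw+2q|F|\le\alpha Kw/4$. A successful output then has at most $Kw/4$ vertices, and it meets at most $|F|/4$ signal pairs. Let $P$ be the set of remaining signal pairs. Then $|P|\ge3|F|/4$ and $x(P)=0$, contrary to Theorem 3.6.

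For maximal independent set, take $\alpha=1$ and $q=1/(100d)$. On each side, add fixed edges that turn each class of 1-close hubs at level 1 into a clique. The maximum degree remains at most $(K+2)d$.

The signal pairs split into complete bipartite blocks with $d$ terminals on each side. On either side of a block, all up pairs lead to a single clique. By Chernoff bounds and $d\ge L^{12}$, the following two properties hold for all blocks with probability $1-o(1)$.

1. No hub is adjacent to more than $0.6d$ terminals of the block.
2. The block contains at most $0.1d$ signal edges.

An independent set contains at most one hub from each clique. So on each side of each block, at least $0.3d$ terminals have no signal edge and are adjacent to no chosen hub. A maximal independent set contains all these terminals.

Let $P$ be the set of signal pairs with both endpoints in the output. On success, $|P|\ge0.09|F|$ and $x(P)=0$. This again contradicts Theorem 3.6. ∎

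### 4.3. The number of messages.

THEOREM 4.3. *Consider an algorithm in the network model for one of the problems in Theorems* 4.1 *and* 4.2, *with constant approximation ratio and constant success probability. If $n$ is sufficiently large and $s\ge bL^{20}$, then on some connected graph with $n$ vertices and maximum degree at most $\Delta$ it sends at least $ns/L^{20}$ messages in expectation. In particular, it needs*

(i) $n\Delta/(2L^{20})$ *messages if* $2bL^{20}\le\Delta\le2^{\sqrt{\log_2n}}$;

(ii) $n^{1+a-a^2}/L^{20}$ *messages if $b=1$ and $\Delta=n^a$ for a fixed $a\in(0,1/2]$.*

*Proof.* A coordinator simulates the network as follows. Every vertex reports the next round in which it would send a message if it received nothing. The coordinator moves to the earliest reported round. It collects the messages of that round and delivers them with the round number. It then asks only the senders and receivers for new reports, and repeats. At the end it collects the outputs.

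An execution with $X$ messages thus costs $O((X+nb)L)$ exchanges. Theorems 4.1 and 4.2 give $\mathbb E X+nb=\Omega(ns/L^{18})$. Since $nb\le ns/L^{20}$, the first claim follows.

For (i) and (ii), take $k=\lfloor\log n/\log\Delta\rfloor$. Then $2\le k\le2L$ and $\Delta\le n^{1/k}$, so

$$s\ge\Delta^{1-1/(k+1)}\ge\Delta\cdot2^{-(\log_2\Delta)^2/\log_2n}.$$

The right side is at least $\Delta/2$ in case (i), and it equals $n^{a-a^2}$ in case (ii). ∎

Part (i) matches the algorithms of section 2.2 up to a polylogarithmic factor. Part (ii), with $a<\epsilon$, shows that none of these problems can be solved on all graphs with $n^{1+o(1)}\Delta^{1-\epsilon}$ messages.

## 5. Conclusions.

With one processor per vertex, proposal algorithms have nearly optimal worst-case communication for approximate $b$-MATCHING when $b\,\mathrm{polylog}\,n\le\Delta\le2^{\sqrt{\log_2n}}$. An order with few proposals always exists, but in this range the vertices cannot always find and follow one cheaply. This does not conflict with gains from reordering on particular graphs.

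Two questions remain open. The first is the exact cost at polynomial degrees. Our trees have about $t^{k-1}$ vertices, which limits their depth, and for $b=1$ in dense graphs we obtain only $n^{3/2}/\mathrm{polylog}\,n$. The second is the cost when each processor holds many vertices, as on a distributed-memory multiprocessor. Our proof uses a separate weight $f_v$ for each vertex and does not cover that setting.
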